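\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Locally Private Facility Location on Every Metric without the Super-set Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Locally Private Facility Location on Every Metric}
\institute{}
\maketitle

\begin{abstract}
We study the classical facility location problem under local differential privacy (LDP), when the open facilities are published and all of them are paid for. Gupta et al.\ ruled out a purely multiplicative ratio of $o(\sqrt n)$ on $n$ points, and later work relaxed the output or changed the objective. We keep both and determine, up to absolute constants in each of the two quantities, the optimal trade-off between approximation ratio and additive error, separately for every metric and every vector of opening costs. An explicit linear program describes the trade-off, a non-interactive polynomial-time algorithm attains it, and the lower bound holds for all fully interactive protocols. As a consequence, if every location has a client, the optimal ratio is $\Theta(1/\sqrt\eps)$, with no additive error and no density assumption. We also find the optimal worst-case additive error in every fixed Euclidean dimension.

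\keywords{Local differential privacy \and Facility location \and Approximation algorithms \and Lower bounds}
\end{abstract}

\section{Introduction}

Facility location asks where to build shelters, clinics or warehouses so that construction and travel together cost as little as possible. It is one of the basic NP-hard problems in approximation algorithms, and its input records where people are.

\begin{definition}[Facility location problem]\label{def:fl}
An instance consists of a metric $(V,d)$ on $n\ge2$ locations, opening costs $f_v\ge0$, and a number of clients $b_v$ at each $v\in V$. The cost of opening $S\subseteq V$ is
\[
\cost(S,b)=\sum_{s\in S}f_s+\sum_{v\in V}b_v\,d(v,S).
\]
The two sums are the facility cost $f(S)$ and the connection cost. We write $\OPT(b)$ for the minimum cost, with $\OPT(0)=0$.
\end{definition}

Differential privacy~\cite{dwork} limits the influence of one client on the distribution of the output. In its local version~\cite{kasi} there is no trusted curator, so each location randomizes its data before sending anything.

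Gupta et al.~\cite{gupta} proved that private algorithms for Definition~\ref{def:fl} have approximation ratio $\Omega(\sqrt n)$, even with a curator. They therefore introduced the \emph{super-set} setting, in which the algorithm publishes candidate facilities and pays only for those that receive a client. With a curator, a ratio of $O(\log n/\sqrt\eps)$ is then possible~\cite{esencayi,cohen}, and Manurangsi~\cite{manurangsi} showed that the ratio must grow with $n$. Under LDP, Cohen-Addad et al.~\cite{cohen} obtained $O(n^{1/4}/\eps^2)$ on hierarchically well-separated trees, and a lower bound of $\Omega(n^{1/4}/\sqrt\eps)$ for non-interactive protocols. For related covering problems, Li et al.~\cite{li} obtain explicit private solutions by leaving some clients unserved.

Pfisterer, Hillebrand and Suppakitpaisarn~\cite{phs} pointed out that the super-set setting leaks information, since one can observe which candidates get built. To avoid it, they replaced the opening costs by costs linear in a capacity, which makes the non-private problem solvable in polynomial time. They gave an LDP algorithm for that problem with a constant ratio and an additive error proportional to $\delta\sum_vb_v$. It assumes that every location has a client and that every ball of radius $\delta$ contains $\Omega(\log^2n)$ locations.

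Their work raises the same question for the original problem. If the published facilities are the ones that are built, how much additive error does a constant ratio require, and what property of the metric decides this?

\subsection{Our Contribution}

We answer this question on every metric. Fix the public data $(V,d,f)$ and a privacy budget $\eps\in(0,1]$. For $\gamma\ge1$, let
\[
A^*(\gamma)=\inf_{\Pi}\ \sup_b\ \bigl(\E[\cost(\Pi(b),b)]-\gamma\,\OPT(b)\bigr)
\]
be the least additive error possible at ratio $\gamma$. The infimum is over all $\eps$-LDP protocols. They may be fully interactive, computationally unbounded, and designed for this particular $(V,d,f)$.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a non-interactive polynomial-time $\eps$-LDP algorithm that, given any $(V,d,f)$, $\eps\in(0,1]$ and $\gamma\ge1$, outputs a set $S$ with
\[
\E[\cost(S,b)]\le c\,\bigl(\gamma\,\OPT(b)+A^*(\gamma)\bigr)\qquad\text{for every input }b.
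\]
Moreover, the value $\Phi$ of the linear program in Definition~\ref{def:phi} satisfies
\[
A^*(c\gamma)\le c\,\Phi(\gamma)\qquad\text{and}\qquad\Phi(c\gamma)\le c\,A^*(\gamma).
\]
This holds both for binary inputs, as in~\cite{cohen}, and for arbitrary counts, as in~\cite{phs}.
\end{theorem}

Thus any pair of ratio and additive error that some protocol achieves on a metric is achieved by our algorithm, up to a constant factor in each. In particular, interaction gains only such factors. As in the geometric approach to linear queries~\cite{ht}, optimality holds for each public instance, in the worst case over the private input.

Evaluating $\Phi$ gives the following results for the original problem (Section~\ref{sec:additional}).
\begin{itemize}
\item If every location has a client, the optimal ratio over all metrics and opening costs is $\Theta(1/\sqrt\eps)$, with no additive error. So the occupancy assumption of~\cite{phs} alone removes the $\Omega(\sqrt n)$ barrier.
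\item For $n$ points in a square of side $\Delta$ with uniform opening cost $f$, the optimal worst-case additive error is $\Theta(f+\min\{nf,\Delta\sqrt n/(\gamma\eps)\})$ for all $\gamma$ above a constant. We give the corresponding bound in every fixed dimension.
\end{itemize}

The main difficulty is that balls in a general metric overlap in arbitrary ways. An algorithm must find the balls that hold many clients, and a union bound over all balls is too wasteful to control its false alarms. We test the balls repeatedly, each time counting only locations that survived the earlier tests. The survivors thin out quickly enough that the privacy budgets of the tests can decrease geometrically. For the lower bound, we hide a Poisson number of small populations in the balls, at rates given by the linear program. A truncated second moment argument shows that one facility cannot protect against many of them, even when they overlap and have different scales.

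Several ingredients come from earlier work. Repeated screening is the idea behind distilled sensing~\cite{haupt}. The greedy selection of disjoint balls and the radii in Lemma~\ref{lem:conn} follow Mettu and Plaxton~\cite{mp}, and the reconnection step of~\cite{phs} uses a similar selection. Second moments of likelihood ratios are standard in combinatorial testing~\cite{abdl}, as is the product structure of transcripts in distributed privacy~\cite{mcgregor}.

\section{Local Differential Privacy}

The input domain $\mathcal D$ is either $\{0,1\}^V$ (the \emph{binary case}) or $\{0,1,2,\dots\}^V$ (the \emph{count case}). Location $v$ holds $b_v$. In each step of a protocol, the server uses the messages so far and its own coins to choose a location and a randomized query, and that location answers. A location may be queried many times. The \emph{transcript} consists of the server's coins and all messages, and it determines the output. We write $P_b$ for its distribution on input $b$, and $\E_b$ for expectation under $P_b$.

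\begin{definition}[$\eps$-LDP]
A protocol is $\eps$-LDP if $P_b[E]\le e^\eps P_{b'}[E]$ for all events $E$ and all $b,b'\in\mathcal D$ with $\|b-b'\|_1=1$. It is non-interactive if every location sends one message, independently of the others.
\end{definition}

In the binary case this is the fully interactive model of~\cite{joseph}. In the count case it includes all $L_1$-LDP algorithms of~\cite{phs}. Sending $b_v+\mathrm{Lap}(1/\eps)$ is $\eps$-LDP, and budgets add up under composition~\cite{dwork}. Throughout, $0<\eps\le1$.

The probability (or density) of a transcript is a product over its steps, and each factor depends on at most one coordinate of $b$. Grouping the factors by location gives positive functions $\ell_v(a)$ of the transcript such that, almost surely,
\begin{equation}\label{eq:product}
\frac{dP_b}{dP_0}=\prod_{v\in V}\ell_v(b_v),\qquad e^{-\eps}\le\frac{\ell_v(a+1)}{\ell_v(a)}\le e^\eps .
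\end{equation}
Our lower bound uses only the following consequence. Let $b\oplus z$ denote $b+z$ in the count case and the coordinatewise maximum in the binary case.

\begin{lemma}\label{lem:moment}
Fix an $\eps$-LDP protocol and $b\in\mathcal D$, and let $L_z=dP_{b\oplus z}/dP_b$. For all $z,z'\in\mathcal D$,
\[
\E_b[L_zL_{z'}]\le\prod_{v\in V}(1+c_v),\qquad\text{where } c_v=(e^{\eps z_v}-1)(e^{\eps z'_v}-1).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:product}, $L_z=\prod_va_v$ with $a_v=\ell_v((b\oplus z)_v)/\ell_v(b_v)$, and $|a_v-1|\le e^{\eps z_v}-1$. Define $a'_v$ from $z'$ in the same way. Then
\[
0\le a_va'_v=a_v+a'_v-1+(a_v-1)(a'_v-1)\le a_v+a'_v+(c_v-1).
\]
Multiply over $v$ and expand the right-hand side. Each monomial contains at most one of $a_v,a'_v$ for every $v$. By \eqref{eq:product} it is the likelihood ratio of some input in $\mathcal D$ against $b$, so it has mean $1$. The expectation of the product is therefore $\prod_v(1+1+c_v-1)$. \qed
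\end{proof}

\section{Our Setting: Facility Location with Explicit Output}

\subsection{Problem Statement}

The protocol outputs a nonempty set $S\subseteq V$ and pays $\cost(S,b)$. Requiring $S\ne\emptyset$ loses nothing: a private protocol that can output $\emptyset$ does so with positive probability on every input, and has infinite expected cost whenever $b\neq0$.

We write $b(U)=\sum_{v\in U}b_v$, and $\one$ for the all-ones vector. We also use $\OPT$ for real nonnegative vectors. It is monotone and subadditive, and $\OPT(ab)\le\max\{1,a\}\OPT(b)$ for $a\ge0$.

\paragraph{Privacy Assumption}
As in~\cite{gupta,cohen,phs}, the data $(V,d,f)$ are public and $b$ is private. We assume nothing about the metric, and locations may be empty.

\subsection{A Linear Program for the Additive Error}

Let $B(u,r)=\{v\in V:d(u,v)\le r\}$. For $r>0$ define
\[
m(u,r)=|B(u,r)|,\qquad\varphi(u,r)=\min_{t\in B(u,r)}f_t,\qquad k(u,r)=\frac{\varphi(u,r)}r,
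\]
\[
\kappa(u,r)=\eps\,k(u,r),\qquad\lambda(u,r)=\min\Bigl\{\kappa(u,r),\ \frac{\kappa(u,r)^2}{m(u,r)}\Bigr\}.
\]
Here $k(u,r)$ is the number of clients for which travelling a distance $r$ costs as much as a facility in the ball. The quantity $\lambda(u,r)$ is, up to constants, the error exponent for detecting that many clients from a noisy sum over the ball. The functions $\varphi,k,\kappa,\lambda$ are nonincreasing in $r$.

An \emph{item} is a pair $(u,r)$ with $u\in V$ and $r=2^a$ for some $a\in\mathbb Z$. In the binary case we also require $k(u,r)\le m(u,r)$. If $(u,r)$ is an item, so is $(u,2r)$. An item is \emph{blind} if $\kappa(u,4r)^2\le m(u,4r)$, and \emph{visible} otherwise. Since $\kappa(u,r)\ge4\kappa(u,4r)$, every visible item satisfies
\begin{equation}\label{eq:visible}
\kappa(u,r)^2>16\,m(u,4r),\qquad\text{and hence}\qquad\kappa(u,r)\ge\lambda(u,r)>4 .
\end{equation}
Put $p(u,r)=1$ for blind items and $p(u,r)=e^{-\lambda(u,r)}/\kappa(u,r)^2$ for visible ones.

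\begin{definition}\label{def:phi}
For $C\ge1$, let $\Phi(C)$ be the supremum of $\sum x_{u,r}$ over all finitely supported vectors $x$, indexed by the items, that satisfy
\begin{align}
0\le x_{u,r}&\le p(u,r)\,\varphi(u,Cr)&&\text{for every item }(u,r),\label{eq:cap}\\
\sum_{(u,r):\,t\in B(u,Cr)}x_{u,r}&\le f_t&&\text{for every }t\in V.\label{eq:pack}
\end{align}
\end{definition}

One can read $x_{u,r}$ as the amount spent on false alarms about $B(u,r)$. Constraint~\eqref{eq:cap} bounds it by the rate of such alarms times the price of a facility within distance $Cr$. Constraint~\eqref{eq:pack} says that one facility answers all nearby alarms at once.

\section{Our Algorithm: $\eps$-LDP Algorithm with Sieving}

\subsection{Description of the Algorithm}

Algorithm~\ref{alg:sieve} has a parameter $C\ge1$. Choose powers of two $r_{\min}\le r_{\max}$ such that $10Cr_{\min}$ is less than the smallest positive distance and $r_{\max}\ge\max_vf_v$. Let $\mathcal R$ be the set of powers of two in $[r_{\min},r_{\max}]$. Choose an integer $J\ge0$ with $8^J\ge(\max_vf_v/r_{\min})^2$. Both $|\mathcal R|$ and $J$ can be taken linear in the encoding length of $(d,f,C)$.

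Each location sends $J+1$ noisy copies of its count in one message. For each radius, the server runs a sieve whose round $j$ uses copy $j$. A surviving location with too many survivors around it for a reliable test \emph{requests} a facility. Every other survivor is tested, and stays only if the survivors around it appear to hold many clients. Finally, the server serves a maximal family of well-separated requests.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{$V,d,f,b$, privacy budget $\eps$, parameter $C$}
\KwResult{set $S$ of open facilities}
\textbf{Location Side:}\;
Each $v$ sends $y_v^j=b_v+\mathrm{Lap}(2^{j+1}/\eps)$ for $j=0,\dots,J$, with independent noise\;
\textbf{Server Side:}\;
\For{$r\in\mathcal R$}{
 $W_0\longleftarrow\{u\in V:(u,r)\text{ is an item}\}$\;
 \For{$j=0,\dots,J$}{
  $W_{j+1}\longleftarrow\emptyset$\;
  \For{$u\in W_j$}{
   $N_j(u)\longleftarrow W_j\cap B(u,r)$\;
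   \eIf{$|N_j(u)|\ge\kappa(u,r)^2/8^j$}{
    record the request $(u,r)$\;
   }{
    test $u$: add it to $W_{j+1}$ if $\sum_{v\in N_j(u)}y_v^j\ge9k(u,r)$\;
   }
  }
 }
}
$S\longleftarrow\emptyset$\;
\For{each request $(u,r)$, in nondecreasing order of $r$}{
 \If{$B(u,3Cr)\cap B(u',3Cr')=\emptyset$ for all previously selected $(u',r')$}{
  select $(u,r)$ and add a cheapest location of $B(u,3Cr)$ to $S$\;
 }
}
\Return $S$
\caption{$\eps$-LDP algorithm with sieving}\label{alg:sieve}
\end{algorithm}

\subsection{Analysis}

The budgets $\eps2^{-j-1}$ of the copies sum to less than $\eps$. Hence the algorithm is $\eps$-LDP. It is also non-interactive and runs in polynomial time. We use three further facts.
\begin{enumerate}
\item[(F1)] Every location in $W_J$ makes a request, because $\kappa(u,r)^2\le8^J$. At radius $r_{\max}$ every location makes a request in round $0$, because $k(u,r_{\max})\le1$. In particular, $S\neq\emptyset$.
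\item[(F2)] If $(u,r)$ is requested, then $d(u,S)\le9Cr$. Indeed, $B(u,3Cr)$ meets the ball $B(u',3Cr')$ of a selected request with $r'\le r$.
\item[(F3)] Condition on the rounds before $j$. If $u$ is tested in round $j$, the noise in its test has mean zero and variance $|N_j(u)|\cdot8\cdot4^j/\eps^2\le8\cdot2^{-j}k(u,r)^2$.
\end{enumerate}

Fix an input $b$ and an optimal solution $O$. Call $u$ \emph{light} at radius $r$ if $b(B(u,r))\le k(u,r)$. We first show that light locations leave the sieve quickly.

\begin{lemma}\label{lem:light}
If $u$ is light at radius $r$, then in the sieve for $r$,
\[
\Pr[u\in W_j]\le e^{-\lambda(u,r)}\,16^{-(j-1)}\qquad\text{for all }j\ge1 .
\]
\end{lemma}
\begin{proof}
We omit the arguments $(u,r)$. If $k=0$, then $u$ is never tested and $u\notin W_1$. Otherwise, $u$ passes a test only if the noise is at least $8k$. In round $0$ the noise is a sum of at most $m$ independent variables $Z\sim\mathrm{Lap}(2/\eps)$. For $0<t\le1$ we have $\E[e^{\eps tZ/4}]=(1-t^2/4)^{-1}\le e^{t^2/3}$. So $u$ passes with probability at most $\exp(-2\kappa t+mt^2/3)$. For $t=\min\{1,\kappa/m\}$ we have $mt^2\le\kappa t=\lambda$, and the probability is at most $e^{-\lambda}$. In each round $j\ge1$, (F3) and Chebyshev's inequality bound the conditional probability of passing by $8\cdot2^{-j}/64\le1/16$. \qed
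\end{proof}

\begin{lemma}\label{lem:fac}
The facility cost satisfies $\E[f(S)]\le\OPT(b)+4\Phi(C)$.
\end{lemma}
\begin{proof}
A selected request $(u,r)$ costs $g=\varphi(u,3Cr)$, and the balls $B(u,3Cr)$ of the selected requests are disjoint. Call the request \emph{justified} if some $w\in B(u,r)$ is not light at radius $r$, and \emph{spurious} otherwise.

Consider a justified request. If $O$ has a facility in $B(u,3Cr)$, that facility costs at least $g$. If not, the clients in $B(w,r)\subseteq B(u,2r)$ are at distance more than $r$ from $O$, and they pay at least $r\,k(w,r)=\varphi(w,r)\ge g$. By disjointness, the justified requests cost at most $\OPT(b)$ in total.

We charge the cost of each spurious selected request $(u,r)$ to items. If it was made in round $0$, then $m(u,r)\ge\kappa(u,r)^2$, so $(u,r)$ is blind, and we charge $g$ to $(u,r)$. If it was made in round $j\ge1$, we divide $g$ equally among the items $(w,2r)$ with $w\in N_j(u)$.

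In both cases, every item $(w,s)$ charged by this request satisfies $B(w,Cs)\subseteq B(u,3Cr)$. So $(w,s)$ is charged by at most one request, and its charge is at most $g\le\varphi(w,Cs)$. Also, for a fixed $t\in V$, all charged items with $t\in B(w,Cs)$ belong to a single request. Its ball contains $t$, so its cost is at most $f_t$. Thus the charges always satisfy \eqref{eq:pack}, and they satisfy \eqref{eq:cap} on blind items.

A visible item $(w,2r)$ can be charged only by a request $(u,r)$ made in a round $j\ge1$. This requires that $w$ is light at radius $r$ and that $w\in W_j$. Since $B(u,r)\subseteq B(w,2r)$, we have $\kappa(u,r)\ge2\kappa(w,2r)$, and so $|N_j(u)|\ge4\kappa(w,2r)^2/8^j$. By Lemma~\ref{lem:light}, the expected charge is at most
\[
\frac{\varphi(w,2Cr)}{4\kappa(w,2r)^2}\,e^{-\lambda(w,r)}\sum_{j\ge1}\frac{8^j}{16^{j-1}}\le4\,p(w,2r)\,\varphi(w,2Cr).
\]
Hence the expected charges, divided by $4$, are feasible in Definition~\ref{def:phi}. \qed
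\end{proof}

Next we show that a large group of nearby clients is unlikely to leave the sieve without a request.

\begin{lemma}\label{lem:conn}
The expected connection cost is at most $1441\,C\cdot\OPT(b)$.
\end{lemma}
\begin{proof}
Assume $b\ne0$. Let $V_o$ be the set of locations that $O$ assigns to $o\in O$, and consider $o$ with $b(V_o)>0$. Let $R=R_o\ge0$ be the least solution of
\[
\sum_{v\in V_o}b_v\max\{0,R-d(v,o)\}=f_o .
\]
With $I=B(o,R)$ and $M=b(I)$, this gives
\begin{equation}\label{eq:radius}
f_o\le MR\qquad\text{and}\qquad b(V_o)\,R\le f_o+\sum_{v\in V_o}b_vd(v,o).
\end{equation}
We claim that for every power of two $r$,
\begin{equation}\label{eq:tail}
\Pr[d(o,S)>10Cr]\le(36R/r)^2 .
\end{equation}
For $r>r_{\max}$ the event is empty by (F1) and (F2). For every $r\le r_{\min}$ it is the event $o\notin S$. It therefore suffices to treat $r\in\mathcal R$ with $r\ge36R$. If $f_o=0$, then $(o,r)$ is requested in round $0$ and we are done. So assume $f_o>0$, and hence $M>0$.

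Every $u\in I$ has $I\subseteq B(u,r)$ and $k(u,r)\le f_o/r\le MR/r\le M/36$. In the binary case $M\le|I|$, so in both cases $I\subseteq W_0$. Call $u\in I$ \emph{lost} if it fails a test in a round $j$ with $b(I\cap W_j)\ge M/2$. In such a test the true sum is at least $M/2$ and the threshold is at most $M/4$. By (F3) and Chebyshev's inequality,
\[
\Pr[u\text{ is lost}]\le\sum_{j\ge0}\frac{8\cdot2^{-j}(MR/r)^2}{(M/4)^2}=256\,(R/r)^2 .
\]
Suppose that no location of $I$ makes a request at radius $r$. Then $I\cap W_J=\emptyset$ by (F1), so there is a first $j$ with $b(I\cap W_{j+1})<M/2$. All locations of $I\setminus W_{j+1}$ are lost, and they hold more than $M/2$ clients. By Markov's inequality, this has probability at most $512(R/r)^2$. In the remaining case, (F2) gives $d(o,S)\le R+9Cr\le10Cr$. This proves \eqref{eq:tail}.

Rounding to a power of two gives $\Pr[d(o,S)>t]\le(720CR/t)^2$ for all $t>0$. Integrating, $\E[d(o,S)]\le1440\,CR_o$. Now use $d(v,S)\le d(v,o)+d(o,S)$ for $v\in V_o$, and note that $\sum_ob(V_o)R_o\le\OPT(b)$ by \eqref{eq:radius}. \qed
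\end{proof}

Adding Lemmas~\ref{lem:fac} and~\ref{lem:conn} gives the upper bound.

\begin{theorem}\label{thm:upper}
For every $C\ge1$ and $b\in\mathcal D$, Algorithm~\ref{alg:sieve} has expected cost at most $1442\,C\cdot\OPT(b)+4\Phi(C)$.
\end{theorem}

The proof charges only items with radius in $[r_{\min},2r_{\max}]$. So Theorem~\ref{thm:upper}, and clearly also the lower bound below, remain true for the polynomial-size linear program restricted to these radii.

\section{Lower Bound for Interactive Protocols}

Fix an $\eps$-LDP protocol with output $S$, a number $C\ge192$, and a feasible solution $x$ in Definition~\ref{def:phi}. In this section, $i$ and $j$ range over the finitely many items $j=(u_j,r_j)$ with $x_j>0$, and $X=\sum_jx_j$. We construct a random input on which the expected optimum is $O(X/C)$ while the protocol pays $\Omega(X)$.

\subsection{Description of the Hidden Populations}

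Let $s_j=4r_j$ if $j$ is blind and $s_j=r_j$ if it is visible. Put $T_j=B(u_j,s_j)$ and $m_j=|T_j|$. Let $\Lambda_j=4$ if $j$ is blind and $\Lambda_j=e^{\lambda(u_j,r_j)}$ if it is visible.

We define a random vector $z_j\in\mathcal D$, the \emph{pattern} of $j$, which places a fixed number $K_j$ of clients in $T_j$. Let $h=k(u_j,s_j)/6$.
\begin{itemize}
\item If $h\le m_j$, let $K_j=\max\{1,\lceil h\rceil\}$. Fix $K_j$ disjoint groups in $T_j$, each of size $\lfloor m_j/K_j\rfloor\ge m_j/(2K_j)$. In each group, independently, place one client at a uniformly random location.
\item If $h>m_j$, place $\lceil h/m_j\rceil$ clients at every location of $T_j$. This does not occur in the binary case.
\end{itemize}
Always $K_j\ge h$, so opening a cheapest location of $T_j$ shows that
\begin{equation}\label{eq:patternopt}
\OPT(z_j)\le\varphi(u_j,s_j)+2s_jK_j\le8s_jK_j .
\end{equation}

For a fixed input $b$, let $P_{b,j}$ be the distribution of the transcript on the random input $b\oplus z_j$, and let $L_j=dP_{b,j}/dP_b$.

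\begin{lemma}\label{lem:pattern}
For every $b$ we have $\E_b[L_j^2]\le\Lambda_j$. If $T_i\cap T_j=\emptyset$, then $\E_b[L_iL_j]\le1$.
\end{lemma}
\begin{proof}
The ratio $L_j$ is the average of $L_z$ over the values $z$ of the pattern. The second claim is therefore immediate from Lemma~\ref{lem:moment}. For the first, apply that lemma to two independent copies of $z_j$. We drop the index $j$ and evaluate $\kappa,\lambda$ at $(u_j,s_j)$. We use $(e^t-1)^2\le3t^2$ for $0\le t\le1$, and $1+(e^t-1)^2\le e^{\min\{2t,3t^2\}}$ for $t\ge0$.

In the first construction, with groups of size $g$, the two copies choose the same location in a group with probability $1/g$. Hence
\[
\E_b[L_j^2]\le(1+3\eps^2/g)^K\le\exp\bigl(\min\{3\eps K,\ 6\eps^2K^2/m\}\bigr).
\]
In the second construction,
\[
\E_b[L_j^2]\le\bigl(1+(e^{\eps K/m}-1)^2\bigr)^m\le\exp\bigl(\min\{2\eps K,\ 3\eps^2K^2/m\}\bigr).
\]
If $h\le1$, then $K=1$ and $1+3\eps^2/g\le4$. If $h>1$, then $K\le2h$, so $\eps K\le\kappa/3$ and both bounds are at most $e^\lambda$. Finally, $\max\{4,e^\lambda\}=\Lambda_j$. This holds for blind items because $\lambda\le1$, and for visible items by \eqref{eq:visible}. \qed
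\end{proof}

\subsection{Analysis}

A protocol serves pattern $j$ well only if it opens a facility in
\[
U_j=B(u_j,Cs_j/12).
\]
Let $\varphi_j=\min_{t\in U_j}f_t$ and $\mathcal N(j)=\{i:s_i\ge s_j,\ U_i\cap U_j\ne\emptyset\}$. For $i\in\mathcal N(j)$ we have $U_j\subseteq B(u_i,Cs_i/4)\subseteq B(u_i,Cr_i)$. Applying this, and \eqref{eq:pack}, to a cheapest location of $U_j$ gives
\begin{equation}\label{eq:nbr}
\sum_{i\in\mathcal N(j)}x_i\le\varphi_j\qquad\text{and}\qquad\varphi(u_i,Cr_i)\le\varphi_j\quad\text{for }i\in\mathcal N(j).
\end{equation}
In particular, $\varphi_j\ge x_j>0$. Split $\mathcal N(j)$ into the set $\mathcal N_0(j)$ of those $i$ with $T_i\cap T_j=\emptyset$, and the rest $\mathcal N_1(j)$, which contains $j$.

The likelihood ratios of the items in $\mathcal N_1(j)$ may be strongly correlated with $L_j$. The next lemma shows that we can afford all of them being large together. This is the purpose of the factor $\kappa^{-2}$ in $p$.

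\begin{lemma}\label{lem:overlap}
For every $j$, $\sum_{i\in\mathcal N_1(j)}x_i\Lambda_i\le5\varphi_j$.
\end{lemma}
\begin{proof}
The blind items contribute at most $4\varphi_j$ by \eqref{eq:nbr}. Let $H$ be the set of visible items in $\mathcal N_1(j)$, and assume that it is nonempty. For $i\in H$, \eqref{eq:cap} and \eqref{eq:nbr} give $x_i\Lambda_i\le\varphi_j/\kappa(u_i,r_i)^2$. It remains to show that $\sum_{i\in H}\kappa(u_i,r_i)^{-2}\le1$.

Every $i\in H$ has $d(u_i,u_j)\le r_i+s_j\le2r_i$. Let $(u^*,r^*)\in H$ have the largest radius, and put $Q=B(u_j,2r^*)$. All centers of items in $H$ lie in $Q$, so each radius occurs at most $|Q|$ times in $H$.

If $r_i=r^*$, then $Q\subseteq B(u_i,4r_i)$, and \eqref{eq:visible} gives $\kappa(u_i,r_i)^2>16|Q|$. If $r_i\le r^*/2$, then $B(u_i,r_i)\subseteq B(u^*,2r^*+3r_i)\subseteq B(u^*,4r^*)$. Since $(u^*,r^*)$ is visible and $Q\subseteq B(u^*,4r^*)$,
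\[
\kappa(u_i,r_i)^2\ge(4r^*/r_i)^2\,\kappa(u^*,4r^*)^2>16\,(r^*/r_i)^2\,|Q| .
\]
The sum is thus at most $\frac1{16}\sum_{a\ge0}4^{-a}<1$. \qed
\end{proof}

We now show that a protocol that spends little on an input $b$ misses most patterns added to $b$.

\begin{lemma}\label{lem:miss}
For every $b\in\mathcal D$,
\[
\sum_jx_j\,P_{b,j}[S\cap U_j=\emptyset]\ \ge\ \tfrac34X-48\,\E_b[f(S)].
\]
\end{lemma}
\begin{proof}
Let $G_j$ be the set of transcripts on which
\[
L_j\le8\Lambda_j\qquad\text{and}\qquad\sum_{i\in\mathcal N_0(j)}x_iL_i\le8\varphi_j .
\]
Under $P_{b,j}$ the mean of $L_i$ is $\E_b[L_iL_j]$. By Lemma~\ref{lem:pattern}, \eqref{eq:nbr} and Markov's inequality, each condition fails with probability at most $1/8$. So $P_{b,j}[G_j]\ge3/4$.

Fix a transcript and a location $t$. Consider the items $i$ for which $t\in U_i$ and $G_i$ holds. If there are any, let $j$ be one with the smallest $s_j$. All of them lie in $\mathcal N(j)$. Those in $\mathcal N_0(j)$ contribute at most $8\varphi_j$ to $\sum x_iL_i$, because $G_j$ holds. Those in $\mathcal N_1(j)$ have $L_i\le8\Lambda_i$, and contribute at most $40\varphi_j$ by Lemma~\ref{lem:overlap}. As $\varphi_j\le f_t$, we obtain
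\[
\sum_{i:\,t\in U_i}x_iL_i\,1_{G_i}\le48f_t .
\]
Summing over $t\in S$ and taking expectations,
\[
\sum_jx_jP_{b,j}[S\cap U_j\ne\emptyset]\le\frac X4+\E_b\Bigl[\sum_{t\in S}\sum_{j:\,t\in U_j}x_jL_j1_{G_j}\Bigr]\le\frac X4+48\,\E_b[f(S)].
\]
Subtracting from $X$ proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\gamma\ge1$, $A^*(\gamma)\ge\Phi(2^{16}\gamma)/192$.
\end{theorem}
\begin{proof}
Take $C=2^{16}\gamma$. Independently for each $j$, draw a Poisson number of independent copies of $z_j$, with mean
\[
\pi_j=\frac{24\,x_j}{C\,s_jK_j}.
\]
Let $\omega$ be the collection of all copies, labeled by their items, and let the input $b$ be their $\oplus$-sum. By subadditivity, monotonicity and \eqref{eq:patternopt},
\begin{equation}\label{eq:prioropt}
\E[\OPT(b)]\le\sum_j8\pi_js_jK_j=192X/C .
\end{equation}

In the binary case, clients of different copies can merge. In that case, call a client that a copy of $z_j$ places at $v$ \emph{shared} if another copy, of some $z_i$ with $s_i=s_j$, also has a client at $v$. In the count case no client is called shared.

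In the binary case, fix $v$ and $s$. The probability that some copy of a pattern with $s_i=s$ has a client at $v$ is at most
\begin{equation}\label{eq:shared}
\sum_{i:\,s_i=s,\ v\in T_i}\pi_i\,\frac{2K_i}{m_i}=\frac{48}C\sum_{i:\,s_i=s,\ v\in T_i}\frac{x_i}{s\,m_i}\le\frac{48}C\le\frac14 .
\end{equation}
To see the middle inequality, note that $(u_i,s)$ is an item, so $s\,m_i\ge\varphi(u_i,s)\ge\varphi(v,2s)$. Moreover, a cheapest location of $B(v,2s)$ is within $3s\le Cr_i$ of each such $u_i$. By \eqref{eq:pack}, these $x_i$ sum to at most $\varphi(v,2s)$.

Give weight $Cs_j/24$ to each unshared client of each copy of $z_j$ for which $S\cap U_j=\emptyset$, and let $Y$ be the total weight. Such a client is at distance more than $Cs_j/12-s_j\ge Cs_j/24$ from $S$. In the count case, $Y$ is therefore at most the connection cost. In the binary case, the weighted clients at one location have distinct values of $s_j$. These are powers of two, so the weights sum to at most twice the largest. In both cases $Y$ is at most twice the connection cost.

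We use the Mecke identity~\cite[Theorem~4.1]{lp}: for every nonnegative function $F$,
\[
\E\Bigl[\sum_{\text{copies }z\text{ of }z_j\text{ in }\omega}F(z,\omega\setminus z)\Bigr]=\pi_j\,\E[F(z_j,\omega)],
\]
where $z_j$ on the right is independent of $\omega$. Let $F(z,\omega')$ be the expected weight of the clients of $z$ when the protocol runs on the input formed by $\omega'$ and $z$. On the right-hand side this input is $b\oplus z_j$. By \eqref{eq:shared}, each of the $K_j$ clients of $z_j$ is shared with probability at most $1/4$. With Lemma~\ref{lem:miss}, we obtain
\[
\E[Y]\ge\sum_jx_j\Bigl(\E\bigl[P_{b,j}[S\cap U_j=\emptyset]\bigr]-\frac14\Bigr)\ge\frac X2-48\,\E[f(S)].
\]
Hence $48\,\E[\cost(S,b)]\ge48\,\E[f(S)]+\E[Y]\ge X/2$. Together with \eqref{eq:prioropt},
\[
\E[\cost(S,b)-\gamma\,\OPT(b)]\ge\frac X{96}-\frac{192X}{2^{16}}\ge\frac X{192}.
\]
So the protocol has additive error at least $X/192$ on some input. The protocol and the feasible solution $x$ were arbitrary. \qed
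\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:sieve} with $C=2^{16}\gamma$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, its expected cost is at most $1442\cdot2^{16}\gamma\,\OPT(b)+768\,A^*(\gamma)$. Take $c=1442\cdot2^{16}$. Since $A^*$ is nonincreasing, the same theorems give $A^*(c\gamma)\le A^*(1442\gamma)\le4\Phi(\gamma)$ and $\Phi(c\gamma)\le192A^*(1442\gamma)\le192A^*(\gamma)$. \qed
\end{proof}

\section{Additional Theoretical Results}\label{sec:additional}

We now evaluate $\Phi$ in several settings. For any nonempty $S\subseteq V$, apply \eqref{eq:pack} to the items with $d(u,S)\le Cr$ and \eqref{eq:cap} to the others. This gives
\begin{equation}\label{eq:dual}
\Phi(C)\le f(S)+\sum_{(u,r):\,Cr<d(u,S)}p(u,r)\,\varphi(u,r).
\end{equation}

\begin{lemma}\label{lem:explicit}
Let $C\ge16$. Then $\Phi(C)\le\OPT\bigl(\frac{32}{\eps C}\one\bigr)$. If all opening costs equal $f>0$, then also
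\[
\Phi(C)\le\min_{S\ne\emptyset}\Bigl(f|S|+\frac{64}{C^2\eps^2f}\sum_{u\in V}d(u,S)^2\Bigr).
\]
\end{lemma}
\begin{proof}
In each case let $S$ minimize the objective on the right-hand side. Suppose that a blind item $(u,r)$ has $Cr<d(u,S)$, and put $m=m(u,4r)$. All locations of $B(u,4r)$ are at distance more than $(C-4)r$ from $S$.

In the first case, add a cheapest location of $B(u,4r)$. It costs $4r\kappa(u,4r)/\eps\le4r\sqrt m/\eps$, and it saves at least $\frac{32}{\eps C}\,m(C-12)r\ge8mr/\eps$. In the second case, add $u$. Since $m\ge(\eps f/(4r))^2$, this saves at least $\frac{64}{C^2\eps^2f}\,m(C^2-8C)r^2\ge2f$. Both contradict the choice of $S$.

So all items in the sum \eqref{eq:dual} are visible, and each contributes at most $\varphi(u,r)/\kappa(u,r)^2=r/(\eps\kappa(u,r))$. This is at most $r/\eps$ by \eqref{eq:visible}, and it equals $r^2/(\eps^2f)$ for uniform costs. Summing over the powers of two $r<d(u,S)/C$ proves both bounds. \qed
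\end{proof}

\subsection{Occupied Locations}

The next theorem treats the original problem under two assumptions on the clients considered in~\cite{phs}. It places no restriction on the metric or the opening costs.

\begin{theorem}\label{thm:occupied}
\begin{enumerate}
\item[(a)] Let $\beta\ge1$ be an integer. On counts with $b_v\ge\beta$ for all $v$, Algorithm~\ref{alg:sieve} achieves expected ratio $O(1+1/\sqrt{\eps\beta})$ with no additive error. No $\eps$-LDP protocol improves on this by more than a constant factor on all instances.
\item[(b)] If the $b_v$ are independent and $\Pr[b_v\ge1]\ge q>0$ for all $v$, then Algorithm~\ref{alg:sieve} achieves expected cost $O(1/q+1/\sqrt{\eps q})\cdot\E[\OPT(b)]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $C=16\max\{1,1/\sqrt{\eps\beta}\}$. Since $\one\le b/\beta$, Lemma~\ref{lem:explicit} gives $\Phi(C)\le\max\{1,2/\sqrt{\eps\beta}\}\,\OPT(b)$. Now apply Theorem~\ref{thm:upper}.

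The lower bound is a group privacy argument, like the $\Omega(1/\sqrt\eps)$ bound of~\cite{esencayi}. Let $V=\{u,t\}$ with $d(u,t)=1$, $f_t=0$, $f_u=\sqrt{\beta/\eps}$ and $b_t=\beta$. For $b_u=\beta$ the optimum is at most $\beta$. If the protocol opens $u$ with probability at least $1/2$ on this input, its ratio is at least $1/(2\sqrt{\eps\beta})$. Otherwise, for $b_u=\beta+\lceil1/\eps\rceil$, it leaves $u$ closed with probability at least $e^{-2}/2$, and then pays at least $1/\eps$. The optimum is at most $f_u$, so the ratio is at least $1/(2e^2\sqrt{\eps\beta})$.

(b) Color the locations independently and uniformly with $\lceil1/q\rceil$ colors. The indicator vector of each color class is stochastically dominated by $b$. By subadditivity and monotonicity, $\OPT(\one)\le\lceil1/q\rceil\,\E[\OPT(b)]$. For $C=16/\sqrt{\eps q}$, Lemma~\ref{lem:explicit} gives $\Phi(C)\le\max\{1,2\sqrt{q/\eps}\}\,\OPT(\one)$. Theorem~\ref{thm:upper} completes the proof. \qed
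\end{proof}

\subsection{Euclidean and Uniform Metrics}

We return to arbitrary counts, including zeros.

\begin{theorem}\label{thm:euclid}
Fix a dimension $D$ and let $\gamma\ge16\cdot1442$. Over all sets of $n$ points in $[0,\Delta]^D$ with uniform opening cost $f>0$, the supremum of $A^*(\gamma)$ is
\[
\Theta\bigl(f\cdot(1+\min\{n,M\})\bigr),\qquad\text{where } M=\Bigl(\frac{n\Delta^2}{\gamma^2\eps^2f^2}\Bigr)^{D/(D+2)} .
\]
The constants depend only on $D$. For $D=2$ we have $fM=\Delta\sqrt n/(\gamma\eps)$.
\end{theorem}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $C=\gamma/1442$ and the second bound of Lemma~\ref{lem:explicit}. The choice $S=V$ gives $nf$. Alternatively, divide the cube into $\lceil M^{1/D}\rceil^D$ equal cells and take one point from each nonempty cell. Then $|S|=O(1+M)$ and $\sum_ud(u,S)^2\le nD\Delta^2M^{-2/D}$, which gives $O(f(1+M))$.

For the lower bound, the input $b=0$ shows that $A^*(\gamma)\ge f$. Let $h=\lfloor\min\{n,c_0M\}\rfloor$ for a small constant $c_0>0$. We may assume $h\ge1$. Choose $h$ centers in the cube at pairwise distance at least $\sigma=\Delta/(2h^{1/D})$. Let $C=2^{16}\gamma$, and let $r$ be the power of two with $\sigma/8\le Cr<\sigma/4$. Place the $n$ points so that they include the centers and at least $n/(2h)$ of them lie within distance $r$ of each center. For a center $u$,
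\[
\kappa(u,4r)^2=\Bigl(\frac{\eps f}{4r}\Bigr)^2\le\frac{16\,(\eps fC)^2h^{2/D}}{\Delta^2}\le\frac n{2h}
\]
if $c_0$ is small enough. These $h$ items $(u,r)$ are thus blind, and their balls $B(u,Cr)$ are disjoint. Setting $x_{u,r}=f$ on them shows that $\Phi(C)\ge hf$. Now apply Theorem~\ref{thm:lower}. \qed
\end{proof}

For a general metric of diameter $\Delta$ and the same range of $\gamma$, Lemma~\ref{lem:explicit} gives $A^*(\gamma)=O(\min_vf_v+n\Delta/(\gamma\eps))$. The uniform metric shows that this cannot be improved. Let all distances be $\Delta$ and all opening costs be $f$, let $C\ge4$, and put $a=C\eps f/\Delta$. Then
\begin{equation}\label{eq:uniform}
nf\,e^{-4a}\le\Phi(C)\le f+nf\,e^{4-a}.
\end{equation}
For the left inequality, take the largest power of two $r$ with $Cr<\Delta$. Then $\kappa(u,r)\le2a$ and $p(u,r)\ge e^{-2\kappa(u,r)}$, so $x_{u,r}=fe^{-4a}$ for all $u$ is feasible. For the right inequality, use \eqref{eq:dual} with $S=V$ if $a\le4$, and with $|S|=1$ otherwise. In the latter case every item in the sum is visible with $\lambda=\kappa>a$, and each location contributes at most $fe^{-a}$.

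Taking $C=2^{16}\gamma$ and $a=1$ gives $A^*(\gamma)=\Omega(n\Delta/(\gamma\eps))$. Inequality~\eqref{eq:uniform} also shows that the additive error can fall exponentially in the ratio. The constant factor on $\gamma$ in Theorem~\ref{thm:main} therefore cannot simply be moved to the additive term.

\section{Conclusion and Future Works}

For every metric and all opening costs, one linear program describes what local privacy costs in facility location with explicit output, and a single message from each location attains that cost. If no location is empty, the cost is a factor $\Theta(1/\sqrt\eps)$ in the worst case, independent of $n$.

The characterization loses a constant factor in both the ratio and the additive error. Our constants are large, and we have neither optimized them nor evaluated the algorithm experimentally. The lower bound is for pure privacy with $\eps\le1$, and it relies on the product structure \eqref{eq:product}. We leave open the corresponding characterizations for large $\eps$, for approximate privacy, and for a trusted curator.

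\end{document}
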